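# Greedy Information Planning Is Worst-Case Optimal Among Planners That Draw Subexponentially Many Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential information planners commonly estimate mutual information (MI) from posterior samples and then act greedily. We ask how much better any planner could do with the same access. Our planners know the likelihoods and have unlimited computation, but learn about the prior only by sampling the posterior given the observations actually made.

For binary observations, greedy planning with polynomially many samples collects a fraction $1-1/e$ of the information of the best $T$-stage open-loop plan, up to a small additive error. We prove that guaranteeing $1-1/e+\epsilon$ requires $2^{\Omega(\epsilon^2T)}$ samples for large $T$, even with $O_\epsilon(T)$ actions that each reveal one bit. When the available actions vary by stage, the greedy factor $1/2$ is optimal in the same sense. We also show that a planner drawing $n$ samples at only $R$ stages can be held to $O(R\log(nT))$ of $T$ available bits. All bounds are unconditional, and they persist if the planner may also evaluate the prior at $n$ points.

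## 1. Introduction

When measurements are expensive, it is natural to spend computation on choosing them. Since Lindley (1956), the usual criterion has been the MI between the measurements and a latent variable. In complex models the posterior is available only through samples. Zheng, Pacheco & Fisher (2018) build a planner on this access. It estimates each one-step reward with a robust estimator, takes the best action, and reuses particles until their weights degenerate. Their analysis concerns the accuracy of single decisions. We study how far the resulting plans can be improved by better estimators, longer lookahead or more sample reuse.

Guarantees for greedy planning come from submodularity (Nemhauser et al., 1978). Greedy obtains $1-1/e$ of the best open-loop value when all stages share one set of actions (Krause & Guestrin, 2005), and $1/2$ when each stage has its own set (Williams et al., 2007; Williams, 2007). Two barriers at $1-1/e$ are known. Exceeding it is NP-hard, for coverage (Feige, 1998) and hence for MI (Krause & Guestrin, 2005). For general submodular functions it also takes exponentially many value queries (Nemhauser & Wolsey, 1978).

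Neither barrier limits what samples reveal. The NP-hard MI instances have a known uniform prior, so exhaustive search solves them with no samples. A posterior sample also differs from a value query, since it displays a joint outcome of all actions at once. The bounds of Balkanski et al. (2017) concern yet another kind of sample, namely function values on random sets.

On the statistical side, $n$ samples cannot certify entropy or MI beyond $O(\log n)$ (Batu et al., 2005; McAllester & Stratos, 2020). This does not settle the planning question, because a closed-loop planner samples a new posterior after each observation and can collect $\Omega(T)$ bits with polynomially many samples. In related sequential problems, AmaniHamedani et al. (2026) prove a constant-factor gap for optimal stopping with a sampling oracle, and Hassoon & Dredze (2026) give examples on which bounded lookahead fails.

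We show that both greedy factors are the exact limits of planning with subexponentially many posterior samples. We also bound what can be gained by reusing samples, and show that no constant fraction of the closed-loop optimum is attainable. The main tool is a prior built from a random tree code, each level of which stays hidden until the planner has spent real measurements on it.

## 2. Sample-Based Information Planning

We first define the planning problem and the class of planners, and then record what greedy planning achieves. Logarithms are base 2, $h$ is the binary entropy function, and $K$ denotes absolute constants.

### 2.1. Rewards and Benchmark

A latent variable $X$ has prior $p$ on a finite set. At stage $t=1,\dots,T$ the planner picks an action $a_t$ from a *menu* $\mathcal S_t\subseteq\{1,\dots,A\}$ and observes a bit $Y_t\sim p_{a_t}(\cdot\mid X)$. Observations are conditionally independent given $X$. Unless stated otherwise, every menu contains all $A$ actions.

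Let $\mathcal Y_t$ be the history of actions and observations through stage $t$. The value of a planner $\pi$ is its expected cumulative reward, and the benchmark is the best open-loop plan:

$$V(\pi,p)=\mathbb E\sum_{t=1}^T I_{a_t}(X;Y_t\mid \mathcal Y_{t-1}),\qquad \mathrm{OPT}(p)=\max_{a_t\in\mathcal S_t} I(X;Y_1,\dots,Y_T).$$

Both are at most $T$. Our lower bounds use *bit models*, in which $X\in\{0,1\}^A$ and action $a$ reveals $X_a$.

### 2.2. Planners with Sample Access

An *$n$-sample planner* is a randomized rule that knows the horizon, the latent space, all menus and all likelihoods, but not $p$. At stage $t$ it may draw exact independent samples from $p(x\mid\mathcal Y_{t-1})$, up to $n$ in total over the run. It may keep every sample, and its computation is unrestricted.

This class contains the planner in Sec. 2 of Zheng et al. (2018), with its scale parameter set from the samples. It also contains any method that reweights particles, fits a surrogate model to them, or solves the full dynamic program on them.

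### 2.3. Guarantees for Greedy Planning

The *block greedy* planner works in $R$ blocks of $k$ stages. At the start of each block it draws $N$ samples, and it then plays the $k$ actions with the largest joint MI under their empirical distribution. Any remaining stages are played arbitrarily. The case $k=1$, $R=T$ is ordinary greedy planning. The next statement follows from the standard arguments cited in Sec. 1 and serves as our baseline.

**Proposition 1.** *Let observations be binary, $Rk\le T$, $0<\gamma<1$ and $N\ge K\,32^k\gamma^{-4}\log(2A)$. Block greedy satisfies*

$$V\ge\bigl[1-(1-k/T)^R\bigr]\mathrm{OPT}-R\gamma .$$

*With stage-dependent menus, ordinary greedy satisfies $V\ge(\mathrm{OPT}-T\gamma)/2$.*

With $k=1$ and $\gamma=1/T$, polynomially many samples give the factors $1-1/e$ and $1/2$ up to one bit.

## 3. Planner Limits

Our main result is that the first of these factors cannot be improved without exponentially many samples. Proofs are in the supplementary material.

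**Proposition 2.** *Fix $0<\epsilon<1/3$. For all sufficiently large $T$ there is $A=O_\epsilon(T)$ with the following property. For every $n$-sample planner with $n\le 2^{\epsilon^2T/400}$, some bit model $p$ with $A$ actions has*

$$\mathrm{OPT}(p)\ge(1-\epsilon)T,\qquad V(\pi,p)\le\Bigl(1-\frac1e+\epsilon\Bigr)\mathrm{OPT}(p).$$

In these models every one-step reward is the entropy of a single bit, so it is easy to estimate. The optimum is linear in $T$, so the additive error in Prop. 1 is negligible.

The exponential dependence on $T$ is correct. For fixed $\epsilon\le1/8$, take $R=\lfloor1/(8\epsilon)\rfloor$, $k=\lfloor T/R\rfloor$ and $\gamma=1/2$ in Prop. 1. For large $T$, this attains $1-1/e+\epsilon$ with $2^{O(\epsilon T)}\log(2A)$ samples on all binary models with $\mathrm{OPT}\ge T/2$.

Menus often vary by stage, as in the measurement selection experiment of Zheng et al. (2018). When the sequence of menus is part of the instance, the limit is lower.

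**Proposition 3.** *Fix $0<\epsilon<1/2$. For all sufficiently large even $T$ there is a sequence of menus of size $O_\epsilon(1)$, known in advance, with the following property. For every $n$-sample planner with $n\le2^{\epsilon T/20}$, some bit model $p$ has*

$$\mathrm{OPT}(p)\ge(1-\epsilon)T,\qquad V(\pi,p)\le\Bigl(\frac12+\epsilon\Bigr)\mathrm{OPT}(p).$$

Menus form a partition matroid, so an oracle for the MI of sets of actions would give the factor $1-1/e$ in polynomial time (Calinescu et al., 2011). In this setting, posterior samples with unlimited computation yield a strictly smaller factor than value queries with polynomial computation.

One might prefer to compete with the optimal closed-loop policy, computed by dynamic programming with knowledge of $p$. Call its value $\mathrm{OPT}_{\rm cl}(p)$. No constant fraction of it can be guaranteed with $2^{o(T)}$ samples.

**Proposition 4.** *Let $T\ge2$ and $n\ge1$. There is $A=O(T^4)$ such that, for every $n$-sample planner, some bit model $p$ with $A$ actions has*

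$$\mathrm{OPT}_{\rm cl}(p)\ge\lfloor T/2\rfloor,\qquad V(\pi,p)\le K\log(nT).$$

## 4. Sequential Reuse of Samples

The sequential algorithm of Zheng et al. (2018) saves computation by reweighting old particles and occasionally moving them with MCMC. We consider these two devices in turn.

**Resampling** Suppose that fresh samples are drawn at no more than $R$ stages. These stages may be chosen adaptively, for example by a threshold on the effective sample size.

**Proposition 5.** *Let $T\ge4$, $1\le R\le T$ and $n\ge1$. There is $A=T^{O(R)}$ such that, for every $n$-sample planner that samples at no more than $R$ stages, some bit model $p$ with $A$ actions has*

$$\mathrm{OPT}(p)=T,\qquad V(\pi,p)\le KR\log(nT).$$

This order is attained once $n$ exceeds a fixed polynomial in $T$ and $\log A$. Indeed, Prop. 1 with $\gamma=1/T$ and $k=\lfloor\min\{T/R,(\log n)/10\}\rfloor$ gives a fraction $\Omega(\min\{1,R\log n/T\})$ of OPT, up to one bit. In this range, $\Theta(1+T/\log n)$ sampling stages are necessary and sufficient for a constant factor.

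**Density Evaluations** An MCMC move also evaluates the unnormalized posterior. Since the likelihoods are known, this amounts to evaluating the prior, and it does not help in the worst case.

**Proposition 6.** *Props. 2–5 remain true for planners that may also evaluate the prior mass function at $n$ adaptively chosen points. For this, $X$ is given one additional finite-valued coordinate that no action observes, and an arbitrarily small additive error is allowed in the stated bounds.*

## 5. Hard Models

Props. 2, 3 and 5 use one family of priors. It combines the geometric tight example for greedy coverage (Hochbaum & Pathria, 1998) with random superposition codes (Cover, 1972). Nested hidden classes of actions also appear in lower bounds for parallel value queries (Balkanski & Singer, 2018). Here the classes must remain hidden in complete samples from adaptively chosen posteriors.

### 5.1. Tree Priors

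The parameters are a depth $J$, positive integers $d_1,\dots,d_J$, noise levels $1/2=q_0\ge q_1\ge\dots\ge q_J>0$, and a number $\eta>0$. Put $c_j=d_1+\dots+d_j$ and $c_0=0$.

**Types** Each action has a hidden type $\tau_a\in\{1,\dots,J+1\}$. Types are independent and satisfy $\mathbb P(\tau_a>j)\le\eta\,\mathbb P(\tau_a\ge j)$. We call them *geometric* if $\mathbb P(\tau_a>j)=\eta^j$ for all $a$ and all $j\le J$.

**Noise** Let $\nu_j$ be the product law on $\{0,1\}^A$ whose coordinate $a$ is Bernoulli$(q_j)$ if $\tau_a>j$, and zero otherwise. The noise in each coordinate is nonincreasing in $j$. Hence there is a product law $\kappa_j$ with $\kappa_j*\nu_j=\nu_{j-1}$, where $*$ is convolution modulo 2. In coordinates where both $\nu_j$ and $\nu_{j-1}$ are fair, we take $\kappa_j$ fair.

**Labels** Take a rooted tree in which every node at depth $j-1$ has $2^{d_j}$ children. The root has label $0\in\{0,1\}^A$. The label $z(u)$ of a node at depth $j$ is its parent's label plus an independent draw from $\kappa_j$. Let $\mu_u$ be the law of $z(u)\oplus\xi$ with $\xi\sim\nu_j$, and define

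$$p_j=2^{-c_j}\sum_{u\text{ at depth }j}\mu_u,\qquad p=p_J .$$

Thus $X$ is a noisy label of a uniformly chosen leaf. Since $\kappa_j*\nu_j=\nu_{j-1}$, averaging over the label of $u$ gives

$$\mathbb E[\mu_u\mid\tau,\text{ labels at smaller depths}]=\mu_{\mathrm{parent}(u)}.\tag{1}$$

Let $\mathcal F_j$ be generated by the truncated types $\min(\tau_a,j+1)$ and the labels at depths up to $j$. It determines $p_j$. The law of these labels depends on $\tau$ only through the truncated types, so

$$\mathbb P(\tau_a>j\mid\mathcal F_{j-1})\le\eta .\tag{2}$$

### 5.2. What the Samples Reveal

In a bit model the history defines a cylinder $C_t=\{x:x_{a_r}=y_r\text{ for }r\le t\}$, and the posterior is $p(\cdot\mid C_t)$. Fix a margin $s\le\min_j d_j$. Call a cylinder $C$ *$j$-safe* if

$$p_{j-1}(C)\ge2^{s-c_j}.$$

The *$j$-stopped run* follows the planner until it asks for a sample from a cylinder that is not $j$-safe, or until the horizon ends. Its *record* consists of $X$, the planner's coins and the samples drawn.

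**Lemma 1.** *Let $\delta=2(n+1)^22^{-s}$. Fix an $n$-sample planner and $1\le j\le J$.*

*(a) Conditionally on $\tau$ and $\mathcal F_{j-1}$, the law of the record under the prior $p$, averaged over the remaining labels, is within total variation $\delta$ of its law under the prior $p_{j-1}$.*

*(b) Let $B$ count the stages of the $j$-stopped run under $p$ whose action has type greater than $j$. Averaging also over the prior, $\mathbb EB\le(\eta+\delta)T$, and $\mathbb P(B\ge b)\le\eta T/b+\delta$ for every $b>0$.*

The lemma explains the constant in Prop. 2. We choose $h(q_j)=\rho^j$ and $d_j\approx\rho^{j-1}T/m$, with $\rho=1-1/m$. While level $j$ is hidden, actions of type $j$ look the same as the much rarer actions of higher type. Each contributes about $\rho^{j-1}$ bits toward the $d_j$ bits needed to expose the level. Every level therefore takes about $T/m$ stages, and the planner ends with about $c_m\approx(1-1/e)T$ bits. Actions of type $J+1$ inform all levels at once, and $T$ of them give almost $T$ bits.

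## 6. Conclusion

For binary observations and subexponentially many posterior samples, greedy planning has the best worst-case ratio to the open-loop optimum, with either common or stage-dependent menus. Better reward estimates and longer lookahead cannot raise these ratios. With a sufficiently large polynomial sample budget, reuse can reduce the number of sampling stages by a logarithmic factor, and no further, while keeping a constant ratio.

These are worst-case results, and the tree priors have very long descriptions. They do not cover planners that know the prior, exploit a parametric form, or can sample posteriors for arbitrary hypothetical histories. We also leave open where between $\epsilon^2T$ and $\epsilon T$ the exponent in Prop. 2 lies.

## Supplementary Material

### A. Proof of Proposition 1

The MI of a block of $k$ actions is determined by its $2^k$ outcome probabilities and by $H(Y_{\rm block}\mid X)/k$. Each is a posterior mean of a known $[0,1]$-valued function. Let $\Delta$ be the largest error of the corresponding sample means over all $A^k$ blocks. Hoeffding's maximal inequality gives

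$$\mathbb E\Delta\le\sqrt{3k\ln(2A)/(2N)}.$$

On $[0,1]$ we have $|u\log u-v\log v|\le2\sqrt{|u-v|}$, so every MI estimate has error at most $2^{k+2}\sqrt\Delta$. For the stated $N$, the selected block is therefore within $\gamma$ of the best block in expectation.

Let $Y^*_1,\dots,Y^*_T$ be observations from an optimal open-loop plan, independent of the run given $X$. Let $\mathcal H_r$ be everything the planner has seen after $r$ blocks. Samples and coins are independent of $X$ given the history, so $v_r=I(X;\mathcal H_r)$ is the expected reward so far. Moreover,

$$\mathrm{OPT}\le v_r+I(X;Y^*\mid\mathcal H_r).\tag{3}$$

For each value of $\mathcal H_r$, conditional independence makes the MI of subsets of $Y^*$ submodular. Some subset of size $k$ thus carries at least a fraction $k/T$ of the total. Hence

$$v_{r+1}-v_r\ge\frac kT(\mathrm{OPT}-v_r)-\gamma,$$

and iterating proves the first claim.

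With stage-dependent menus and $k=1$, submodularity and the fact that conditioning reduces entropy give

$$I(X;Y^*\mid\mathcal H_T)\le\sum_t I(X;Y_t^*\mid\mathcal H_T)\le\sum_t I(X;Y_t^*\mid\mathcal H_{t-1})\le V+T\gamma .$$

Together with (3), this proves the second claim. ∎

### B. Proof of Lemma 1

We bound the probability of each record from below, as in the H-coefficient method (Patarin, 2008). Assume $\delta<1$, and condition on $\tau$, $\mathcal F_{j-1}$ and the planner's coins. The stopping rule is then the same under both priors.

A record is a sequence $x_0,\dots,x_r$ with $r\le n$, where $x_0$ is the value of $X$. Sample $x_i$ lies in a $j$-safe cylinder $D_i$ determined by $x_0,\dots,x_{i-1}$. Under a prior $p'$ the record has probability

$$F(p')=\frac{\prod_{i=0}^r p'(x_i)}{\prod_{i=1}^r p'(D_i)},$$

read as zero if the numerator vanishes. For (a) it suffices to show that $\mathbb EF(p)\ge(1-\delta)F(p_{j-1})$ for every record.

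For a node $u$ at depth $j$, let $P_u$ be the average of the laws of the leaves below $u$. Then $p=2^{-c_j}\sum_uP_u$. The $P_u$ are independent, and (1) gives $\mathbb EP_u=\mu_{\mathrm{parent}(u)}$.

Expand the numerator of $F(p)$ as a sum over tuples $(u_0,\dots,u_r)$, and keep only the tuples of distinct nodes. For such a tuple,

$$p(D_i)\le(n+1)2^{-c_j}+Q_i,\qquad Q_i=2^{-c_j}\sum_{u\notin\{u_0,\dots,u_r\}}P_u(D_i).$$

The vector $(Q_i)$ is independent of $P_{u_0},\dots,P_{u_r}$, and $\mathbb EQ_i\le p_{j-1}(D_i)$. For $b>0$, the function $\prod_i(b+Q_i)^{-1}$ is log-convex and hence convex. Jensen's inequality and the safety of each $D_i$ give

$$\mathbb E\prod_{i=1}^r\frac1{(n+1)2^{-c_j}+Q_i}\ \ge\ \frac{\bigl(1+(n+1)2^{-s}\bigr)^{-n}}{\prod_{i=1}^r p_{j-1}(D_i)}\ \ge\ \frac{1-\delta/2}{\prod_{i=1}^r p_{j-1}(D_i)}.$$

For any fixed sequence of parents, the fraction of choices of children that are distinct is at least $1-(n+1)^22^{-d_j}\ge1-\delta/2$. Therefore

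$$\sum_{\text{distinct }u_0,\dots,u_r}\ \prod_{i=0}^r2^{-c_j}\mu_{\mathrm{parent}(u_i)}(x_i)\ \ge\ (1-\delta/2)\prod_{i=0}^rp_{j-1}(x_i).$$

Multiplying the last two bounds proves (a).

Under $p_{j-1}$, the stopped run is independent of $\tau$ given $\mathcal F_{j-1}$. By (2), its expected number of actions of type greater than $j$ is at most $\eta T$. Markov's inequality and (a) now give (b). ∎

### C. Bounding the Value in a Bit Model

Fix $p$. Independently of $X$, generate in advance the planner's coins and a list of $n$ posterior samples for every cylinder of positive mass. Call this the *seed*. Given the seed, the planner is a decision tree whose leaves are at most $2^T$ disjoint cylinders. By the chain rule,

$$V(\pi,p)=H(C_T\mid\text{seed}).\tag{4}$$

For any law $p'$ and any $c\ge0$, at most $2^c$ leaves have $p'$-mass at least $2^{-c}$. Conditioning on whether $C_T$ is such a leaf gives

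$$V(\pi,p)\le1+c+T\,\mathbb P\bigl(p'(C_T)<2^{-c}\bigr).\tag{5}$$

We also use that the surprisal of a Bernoulli variable has variance at most 3. This follows from $q\log^2q\le3/2$ on $(0,1]$.

### D. Proof of Proposition 2

Set

$$m=\lceil4/\epsilon\rceil,\quad \rho=1-\frac1m,\quad J=m+1,\quad \eta=\frac1{9m^2(m+1)^2},\quad s=\Bigl\lfloor\frac T{9m(m+1)}\Bigr\rfloor .$$

Use the tree prior with geometric types and

$$A=2T\eta^{-J},\qquad h(q_j)=\rho^j,\qquad d_j=\lceil\rho^{j-1}T/m\rceil .$$

For $j\le J$ we have $\rho^{j-1}\ge1/4$, so $d_j\ge s$. Also

$$(1-\rho^j)T\le c_j\le(1-\rho^j)T+j.\tag{6}$$

All limits below are as $T\to\infty$ with $\epsilon$ fixed, and they are uniform over planners. Since $9m(m+1)\le182/\epsilon^2$ and $n\le2^{\epsilon^2T/400}$, we have $\delta\to0$.

**Step 1: The optimum is almost $T$.** The number of actions of type $J+1$ is binomial with mean $2T$. By Chebyshev's inequality it is at least $T$ with probability at least $1-2/T$. Fix such types, and let $S$ be a set of $T$ of these actions.

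Let $C$ be the cylinder that fixes the coordinates in $S$ to their values in $X$. Averaged over the labels, the entropy of $X_S$ is $\mathbb E[-\log p(C)]$.

Let $U_0,\dots,U_J$ be the path to the leaf that generated $X$. Condition on this path, its labels and $X$. The leaves whose deepest common ancestor with $U_J$ is $U_j$ have total weight at most $2^{-c_j}$. By (1), each of their laws has conditional mean $\mu_{U_j}$. Jensen's inequality gives

$$\mathbb E[-\log p(C)]\ge\mathbb E\Bigl[-\log\sum_{j=0}^J2^{-c_j}\mu_{U_j}(C)\Bigr]\ge\mathbb E\min_j Z_j-\log(J+1),$$

where $Z_j=c_j-\log\mu_{U_j}(C)$.

Given only the types, $X\oplus z(U_j)$ has law $\nu_j$. Hence $Z_j$ has mean $c_j+\rho^jT\ge T$, by (6), and variance at most $3T$. It follows that $\mathbb E\min_jZ_j\ge T-(J+1)\sqrt{3T}$. Thus

$$\mathbb E[T-\mathrm{OPT}(p)]=o(T).\tag{7}$$

**Step 2: Two likely events at each level.** Let $t_j$ be the first $t\le T$ at which $C_t$ is not $j$-safe, or $\infty$ if there is none. Put $t_0=0$. The $j$-stopped run contains all stages up to $\min(t_j,T)$. Let $B_j(t)$ count the distinct actions of type greater than $j$ among the first $t$ actions. For $1\le j\le J$, consider the events

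$$B_j(\min(t_j,T))\le s,\tag{8}$$

$$-\log p_{j-1}(C_t)\le c_{j-1}+\rho^{j-1}B_{j-1}(t)+s\quad\text{for all }t\le\min(t_j,T).\tag{9}$$

By Lemma 1(b), event (8) fails with probability at most $\eta T/s+\delta$.

For (9), condition on $\tau$ and $\mathcal F_{j-1}$, and first run the planner under $p_{j-1}$. Then $X=z(U)\oplus\xi$, with $U$ uniform at depth $j-1$ and $\xi\sim\nu_{j-1}$. We have

$$-\log p_{j-1}(C_t)\le c_{j-1}-\log\mu_U(C_t).$$

The term $-\log\mu_U(C_t)$ is the total surprisal of the $B_{j-1}(t)$ noisy coordinates of $\xi$ read so far. Samples depend on $X$ only through the history. So, given $U$ and the past, each newly read noisy coordinate is Bernoulli$(q_{j-1})$. Consequently

$$-\log\mu_U(C_t)-\rho^{j-1}B_{j-1}(t)$$

is a martingale whose increments have conditional variance at most 3. By Kolmogorov's inequality, it exceeds $s$ at some $t\le T$ with probability at most $3T/s^2$.

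Event (9) is determined by $\tau$, $\mathcal F_{j-1}$ and the record. By Lemma 1(a), it therefore fails under $p$ with probability at most $3T/s^2+\delta$. Altogether, (8) and (9) hold for every $j$ except with probability at most

$$J\bigl(\eta T/s+3T/s^2+2\delta\bigr)=1/m+o(1).\tag{10}$$

**Step 3: The last level stays hidden.** Suppose that all these events hold and that $t_j\le T$. Since $C_{t_j}$ is not $j$-safe, (9) gives

$$c_j-s<c_{j-1}+\rho^{j-1}B_{j-1}(t_j)+s.$$

Using $d_j\ge\rho^{j-1}T/m$ and $\rho^{j-1}\ge1/4$, we obtain $B_{j-1}(t_j)>T/m-8s$.

On the other hand, $B_{j-1}(t_j)\le s+\max(t_j-t_{j-1},0)$. This is trivial for $j=1$, and follows from (8) at level $j-1$ otherwise. Hence $t_{j-1}$ is finite and

$$t_j-t_{j-1}>\frac Tm-9s\ge\frac T{m+1}.$$

If $t_J\le T$, applying this for $j=J,\dots,1$ gives $t_J>JT/(m+1)=T$, a contradiction. So $C_T$ is $J$-safe, and in particular $p_{J-1}(C_T)\ge2^{-c_J}$.

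**Step 4: Choosing a prior.** Apply (5) with $p'=p_{J-1}$ and $c=c_J$, and average over the prior. We have $\rho^{m+1}\ge e^{-1}(1-2/m)\ge e^{-1}-1/m$. Together with (6) and (10), this gives

$$\mathbb EV(\pi,p)\le\bigl(1-1/e+2/m+o(1)\bigr)T.$$

By (7), the event $\mathrm{OPT}\ge(1-1/m)T$ has probability $1-o(1)$. For large $T$, some prior in this event thus has $V\le(1-1/e+3/m)T$. Since $m\ge13$, this prior satisfies

$$\frac V{\mathrm{OPT}}\le\frac{1-1/e+3/m}{1-1/m}\le1-\frac1e+\frac4m\le1-\frac1e+\epsilon .\qquad∎$$

### E. Proof of Proposition 3

Use the tree prior with $J=1$, $d_1=T/2$, $q_1=1/2$, $\eta=\epsilon/5$ and $s=\lfloor\eta T\rfloor$. The bound on $n$ gives $\delta\to0$. Coordinates of type 1 are bits of the label of a uniform leaf $U$. Coordinates of type 2 are independent fair bits.

The menus are disjoint. Each of the first $T/2$ menus has $b$ actions, where $b$ is the least integer with $(1-\eta)^b\le\eta^2$. Each of these actions has type 2 with probability $\eta$. Each later menu has a single action, of type 1.

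**The planner.** Since $p_0$ is uniform, $C_t$ is 1-safe for $t\le T/2-s$. By Lemma 1(b), the expected number of type 2 actions in the whole run is at most $(\eta+\delta)T+s$. Given the prior, the seed and $U$, only these actions contribute entropy. So (4) gives, for large $T$,

$$\mathbb EV\le T/2+(\eta+\delta)T+s\le(1/2+3\eta)T.$$

**The optimum.** Choose a type 2 action in every menu that has one. These contribute at least $(1-\eta^2)T/2$ bits in expectation, independently of the bits read in the second half.

The string read in the second half receives mass $2^{-T/2}$ from $U$, and expected mass at most $2^{-T/2}$ from the other leaves. By Jensen's inequality its expected entropy is at least $T/2-1$. Hence $\mathbb E[T-\mathrm{OPT}]\le\eta^2T$ for large $T$, and $\mathrm{OPT}\ge(1-\eta)T$ with probability at least $1-\eta$.

Some prior in this event has

$$\frac V{\mathrm{OPT}}\le\frac{1/2+3\eta}{(1-\eta)^2}\le\frac12+5\eta=\frac12+\epsilon.\qquad∎$$

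### F. Proof of Proposition 4

We use the familiar device of actions that become informative only after a search. Let $\ell=\lfloor T/2\rfloor$ and $s=\lceil\log(Tn^2)\rceil$.

There are $T^2$ independent groups. Group $g$ has a uniform position $W_g\in\{1,\dots,\ell\}$ and an independent string $S_g\in\{0,1\}^\ell$. For $1\le w,i\le\ell$, its coordinates are

$$X_{g,w,0}=\mathbf 1\{W_g=w\},\qquad X_{g,w,i}=\mathbf 1\{W_g=w\}\,S_g(i).$$

The prior is specified by a uniformly chosen group $g^*$ and, for every other group, a list of $2^s$ independent uniform strings. The string $S_{g^*}$ is uniform, and every other $S_g$ is a uniformly chosen entry of its list. A policy that knows $g^*$ finds $W_{g^*}$ in at most $\ell$ stages and then reads $S_{g^*}$. Thus $\mathrm{OPT}_{\rm cl}\ge\ell$.

**The planner rarely acts in $g^*$.** If $g^*$ also used a list, the run would be independent of $g^*$, and it would act in that group with probability at most $1/T$. Until the first such action, the $g^*$ components of the samples are independent prior draws. With a list, they use distinct entries except with probability $n^22^{-s}\le1/T$, and distinct entries are independent uniform strings. So in the actual model the planner acts in $g^*$ with probability at most $2/T$. The stages from that action onward contribute at most 2 bits to $\mathbb EV$.

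**The other groups yield little.** Fix the prior and the seed, and stop before the first action in $g^*$. Refine each observation at $(g,w,i)$ to report whether $W_g=w$ and, if so, the list index of $S_g$. This can only increase the entropy of the transcript.

Let $\lambda_t$ be the conditional probability that stage $t$ hits the position of a group for the first time. Either $\lambda_t=0$, or $\lambda_t=1/(\ell-r)$, where $r$ positions of that group have been excluded. The refined observation has conditional entropy at most

$$h(\lambda_t)+\lambda_ts\le\lambda_t\bigl(\log(e\ell)+s\bigr).$$

The quantity $\mathbb E\sum_t\lambda_t$ is the expected number of first hits. Stages with $r\le\ell/2$ contribute at most $2T/\ell\le6$. At most $2T/\ell\le6$ groups ever have $r>\ell/2$, and each has at most one first hit. Hence

$$\mathbb EV\le12\bigl(\log(e\ell)+s\bigr)+2=O(\log(nT)),$$

and some prior satisfies this bound. ∎

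### G. Proof of Proposition 5

Use the tree prior with geometric types, $J=R+1$, all $q_j=1/2$ and all $d_j=s$, where

$$s=\lceil\log(2JT(n+1)^2)\rceil,\qquad \eta=\frac1{JT^2},\qquad A=2T\eta^{-J}.$$

Then $\delta\le1/(JT)$. By Lemma 1(b) and a union bound, the following event has probability at least $1-2/T$: for every $j\le J$, the $j$-stopped run contains no action of type greater than $j$.

Divide the run into at most $J$ rounds. The first starts at stage 1, and a new one starts at each later stage where samples are drawn. We claim that, on the event above, all actions in the first $j$ rounds have type at most $j$.

Suppose that this holds for $j-1$, which is vacuous when $j=1$. The cylinder $C$ at the start of round $j$ fixes only coordinates of type at most $j-1$. On these, $X$ agrees with the label of the depth $j-1$ ancestor of its leaf. Therefore

$$p_{j-1}(C)\ge2^{-c_{j-1}}=2^{s-c_j}.$$

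So $C$ and all earlier cylinders are $j$-safe. The $j$-stopped run then contains the whole of round $j$, which proves the claim.

On the same event all actions have type at most $J$, so $p(C_T)\ge2^{-Js}$. By (5), $\mathbb EV\le Js+3$.

With probability at least $1-2/T\ge1/2$ there are $T$ actions of type $J+1$. They reveal independent fair bits, so $\mathrm{OPT}=T$. Some such prior has $V\le2(Js+3)=O(R\log(nT))$. ∎

### H. Proof of Proposition 6

For fixed parameters, each proof above uses a finite family of priors. Given $p$ in this family, let $\tilde p$ be uniform on $L$ pairs $(x_l,u_l)$. The $x_l$ are independent draws from $p$, and the tags $u_l$ are drawn uniformly without replacement from $\{1,\dots,D\}$. Actions ignore the tag.

Given a planner $\tilde\pi$ that evaluates the prior, define an $n$-sample planner $\pi$ that simulates it. The planner $\pi$ attaches an independent uniform tag to each of its samples. It answers an evaluation with $1/L$ at a pair already drawn, and with zero elsewhere.

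Let $L\to\infty$ and $D/L\to\infty$. Averaging over $\tilde p$, the following hold uniformly over planners and over the finite family.

1. The $x$-marginal of $\tilde p$ converges to $p$ in probability. So do its conditional laws on the finitely many cylinders of positive $p$-mass.
2. Each such cylinder contains $\Omega(L)$ pairs with probability tending to one. Hence the probability that some pair is drawn twice tends to zero.
3. An evaluation at a pair not yet drawn is nonzero only if it guesses an unseen tag. The probability of any such guess is at most $nL/(D-2n)$, which tends to zero.

Apart from these events, each new tag is uniform over all but at most $2n$ values. The runs of $\tilde\pi$ on $\tilde p$ and of $\pi$ on $p$ can therefore be coupled to agree with probability tending to one.

Rewards are bounded and continuous in the $x$-marginal of the posterior. Thus $\mathbb EV(\tilde\pi,\tilde p)-V(\pi,p)\to0$ uniformly, and the open-loop and closed-loop optima of $\tilde p$ converge in probability to those of $p$.

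Fix $L$ and $D$ large enough for the desired error. For any $\tilde\pi$, choose a prior $p$ that is hard for the corresponding $\pi$. Some realization of $\tilde p$ then satisfies the required bounds up to that error. ∎
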